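\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Cl}{\operatorname{Cl}}

\title{The Coverage Error of Confidence Intervals\\ for Disparate Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far delta-method confidence limits for the disparate impact are from their nominal level. The data are counts, so Cram\'er's condition fails. We prove that the Edgeworth expansion of the coverage nevertheless holds through order $1/n$ for almost every population. Its remainder is typically of exact order $n^{-7/6}$ and has a universal limit law, given by a series over a random lattice. No smooth correction removes it. The results extend to nondegenerate smooth indexes of a $2\times2$ table. For tables with two free counts the exponent is $7/8$.
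\end{abstract}

{\bf keywords:} Fair Learning, Delta Method, Contingency Tables, Edgeworth Expansion

\section{Introduction}

Automatic decisions on credit, hiring or parole are commonly audited through their disparate impact, the ratio of the success rates of two groups, which is compared with the threshold $4/5$. Besse, del Barrio, Gordaliza and Loubes \cite{BBGL} argued that such an audit should control the risk of a wrong finding, and derived confidence limits by the delta method. Their guarantee concerns the limit $n\to\infty$. It does not say how far the actual risk is from the announced one, or whether corrections and resampling bring the two closer.

For continuous data these questions are answered by Edgeworth expansions \cite{BG,Hall}. That theory requires Cram\'er's condition or a weakened form of it \cite{AP,WHB}, and a vector of counts satisfies none of them. For a single proportion, the sawtooth term of Esseen \cite{Ess} makes the coverage oscillate at order $n^{-1/2}$, with consequences described by Brown, Cai and DasGupta \cite{BCD}. For \emph{linear} functions of several counts, irrational coefficients damp the oscillation; see Decrouez and Hall \cite{DH} and Bobkov \cite{Bob}. The closest result to ours is by Dolgopyat and Fernando \cite{DFe}. For sums of variables with $d+1$ atoms, they prove that the expansion of order $d-1$ holds for almost all parameters. Its error is typically of order $n^{-d/2}$, with a limit law expressed through random lattices.

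Fairness indexes are not linear, and they cannot be linearized for this purpose. Over the range of the fluctuations of the table, the quadratic part of the index moves the boundary of the rejection region by an amount comparable to one count. Intervals for such parameters are usually compared numerically \cite{FLL}. To our knowledge, neither the validity of the $1/n$ term nor the typical size of the effect of discreteness was known.

Our goal is to settle both. We show that curvature replaces the exponent $d/2$ of the linear theory by
\[
\kappa_d=\frac12+\frac{d^2-1}{4d},\qquad\text{that is, }\ \kappa_2=\frac78,\quad \kappa_3=\frac76,
\]
for tables with $d=2$ or $3$ free counts. The model of \cite{BBGL} has $d=3$ because the group sizes are random. This feature is essential: with fixed group sizes the expansion through order $1/n$ fails.

We treat the coverage as a weighted count of lattice points under a curved surface. Poisson summation with stationary phase goes back in this context to Hlawka \cite{Hla}, and mean square bounds by almost orthogonality appear in \cite{ISS}. The idea of describing the limit by a random lattice whose primitive vectors carry independent phases comes from Dolgopyat and Fayad \cite{DFa}, who used it for translations of the torus.

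\section{Quantifying the coverage error of a fairness index}

Let $g$ be a given binary classifier and $S\in\{0,1\}$ the protected attribute. Write $\pi_s=\p(S=s)$ and $p_s=\p(g(X)=1,S=s)$. The population is described by $p=(\pi_0,p_1,p_0)$, and the disparate impact is
\[
DI(p)=\frac{p_0\pi_1}{p_1\pi_0}.
\]
A sample of $n$ independent individuals gives a multinomial $2\times2$ table.

More generally, we consider one multinomial sample of size $n$, or several independent ones whose sizes are fixed multiples of $n$. Let $n\hat p\in\Z^d$, $d\ge2$, be the vector of free counts, written in any basis of $\Z^d$. Put $p=\mathbb E\hat p$ and $\Sigma(p)=n\operatorname{Cov}(\hat p)$. The parameter $p$ ranges over the open polytope $\Delta$ where all cells have positive probability. An \emph{index} is a $C^\infty$ function $\theta$ on $\Delta$ with $\nabla\theta\neq0$. Its delta-method variance is $\sigma^2=\nabla\theta^T\Sigma\nabla\theta$. We write $\ep=n^{-1/2}$, and $\varphi,\Phi$ for the standard normal density and distribution function.

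A \emph{smooth limit} is a statistic $G(\hat p,\ep)$, where $G$ is $C^\infty$ near $\Delta\times\{0\}$, arbitrary elsewhere, and
\[
G(x,\ep)=\theta(x)-z\ep\sigma(x)+O(\ep^2)
\]
for some $z\in\R$. The Wald limit $\theta-z\ep\sigma$ of \cite{BBGL} is one example. Others are the logarithmic and Fieller limits and their Cornish--Fisher corrections. The coverage is
\[
C_n(p)=\p_p\big(G(\hat p,\ep)\le\theta(p)\big).
\]
Thus $1-C_n(p)$ is the actual risk of the associated one-sided test when $\theta(p)$ equals the tested threshold.

Replace the factorials in $\p_p(\hat p=x)$ by Gamma functions. By Stirling's series, this probability equals
\begin{equation}\label{stirling}
\ep^d\,w_n(x)\,e^{-nD(x,p)}.
\end{equation}
Here $D$ is the Kullback--Leibler divergence, whose Hessian at $x=p$ is $\Sigma(p)^{-1}$. The function $w_n$ has an expansion in powers of $1/n$, locally uniformly with all its derivatives, with leading term $((2\pi)^d\det\Sigma(x))^{-1/2}$. Let $F(x;p)=\chi(x)w_n(x)e^{-nD(x,p)}$, where $0\le\chi\le1$ is a smooth cutoff equal to $1$ near $p$. Substituting $x=p+\ep w$ and expanding in $\ep$ gives
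\begin{equation}\label{laplace}
\ep^{-d}\int_{G(x,\ep)\le\theta(p)}F(x;p)\,dx=\Phi(z)+c_1(p)\ep+c_2(p)\ep^2+O(\ep^3),
\end{equation}
locally uniformly, with $c_1,c_2$ smooth. These are the coefficients of the formal Edgeworth expansion, and we take \eqref{laplace} as their definition. Our object of study is the remainder
\[
R_n(p)=C_n(p)-\Phi(z)-\frac{c_1(p)}{\sqrt n}-\frac{c_2(p)}{n}.
\]

Our assumptions concern the level surfaces of $\theta$. Write $x=(x',x_d)$. After permuting and reflecting coordinates, we have locally $\partial_d\theta>0$ and
\[
\{G(x,\ep)\le t\}=\{x_d\le\gamma(x',t,\ep)\}
\]
with $\gamma$ smooth. Put $t=\theta(p)$, $\omega=\nabla_{x'}\gamma(p',t,0)$ and $Q=\nabla^2_{x'}\gamma(p',t,0)$.

\begin{itemize}
\item \textbf{Curvature (C):} $\det Q\ne0$. The level surface through $p$ has nonzero Gaussian curvature.

Under (C), $(\omega,t)$ are local coordinates for $p$. For $s$ near $\omega$, the equation $\nabla_{x'}\gamma(x',t,\ep)=s$ has a unique local solution $x_s$. We set
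\[
h(s,t,\ep)=\gamma(x_s,t,\ep)-s\cdot x_s,\qquad \lambda=\partial_th=\partial_t\gamma(x_s,t,\ep)>0 .
\]
We denote by $\varsigma$ the number of positive minus the number of negative eigenvalues of $Q$.

\item \textbf{Varying curvature (V):} the matrix $\nabla_s^2\lambda(\omega,t,0)$ is not zero.

Since $\nabla^2_sh=-Q^{-1}$, this says that the second fundamental form has a nonzero derivative along the curve on which the unit normal is constant.
\end{itemize}
Neither condition depends on the chart. Section~\ref{s:use} shows that the disparate impact satisfies both everywhere.

\section{Expansions and limit law for the coverage}

Throughout, $\mathcal B\subset\Delta$ is a closed ball and $G$ is any smooth limit. The proofs are given in the Appendix.

\begin{theo}[Edgeworth expansion for almost every population]\label{th:ae}
Assume (C) on $\mathcal B$. For almost every $p\in\mathcal B$ and every $\eta>0$,
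\[
R_n(p)=O\big(n^{-\frac12-\frac{d-1}{d+1}+\eta}\big).
\]
If $d\ge3$, then moreover $R_n(p)=O(n^{-1-\delta_0})$ for an absolute constant $\delta_0>0$.

For these $p$, the same bounds hold for $R_n(p^*)$, uniformly over $|p^*-p|\le n^{-1/2}\log n$ and over limits $G$ depending smoothly on a parameter in a compact set.
\end{theo}

An elementary argument shows that the restriction $d\ge3$ is needed, whether or not the index is curved.

\begin{prop}\label{pr:two}
If $d=2$, there is $c>0$ such that, for all large $n$, $|R_n|\ge c/n$ on a subset of $\mathcal B$ of measure at least $c$.
\end{prop}

We now identify the remainder. Let $\nu=(d+1)/2$ and
\[
\Cl(x)=\sum_{j\ge1}j^{-\nu}\sin(2\pi jx+\pi\varsigma/4).
\]
Let $L$ be a random lattice of covolume one in $\R\times\R^{d-1}$, with the $SL_d(\R)$-invariant law. Attach to its primitive vectors $v$ independent uniform variables $U_v$ on $[0,1]$, and set
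\begin{equation}\label{Z}
\mathcal Z=\sum_{\substack{v=(u,\xi)\in L\ \text{primitive}\\ u>0}}\frac{e^{-|\xi|^2/(2u^2)}}{u^{\nu}}\,\Cl(U_v).
\end{equation}
We shall see that the series converges in $L^1$ and that its law has no atom. This law depends only on $d$ and $\varsigma$.

\begin{theo}[Exact order and limit law]\label{th:law}
Let $d\in\{2,3\}$ and assume (C) and (V) on $\mathcal B$. If $p$ is drawn from any probability density on $\mathcal B$, then
\[
\big(p,\ n^{\kappa_d}R_n(p)\big)\xrightarrow{d}\big(p,\ \beta(p)\mathcal Z\big),\quad\text{as } n\to\infty,
\]
where $\mathcal Z$ is independent of $p$ and, with $\tilde\sigma=\sigma/\partial_d\theta$,
\begin{equation}\label{beta}
\beta(p)=\frac{\varphi(z)}{\pi(2\pi)^{(d-1)/2}}\left(\frac{|\det Q|}{\tilde\sigma^{\,d+1}(\det\Sigma)^{(d-1)/2}}\right)^{1/(2d)} .
\end{equation}
\end{theo}

The limit involves $G$ only through $\varphi(z)$. All smooth limits of a given nominal level therefore suffer asymptotically the same effect of discreteness.

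Numerical studies summarize coverage errors by their mean absolute value, their root mean square or their maximum. These summaries have different orders.

\begin{theo}[Average and worst-case remainder]\label{th:Lq}
Under the assumptions of Theorem~\ref{th:law},
\[
\|R_n\|_{L^q(\mathcal B)}\asymp
\begin{cases}
n^{-\kappa_d}, & 1\le q<\frac{2d}{d+1},\\[2pt]
n^{-\frac12-\frac{d-1}{2q}}, & \frac{2d}{d+1}<q\le\infty .
\end{cases}
\]
\end{theo}

For $d=3$, the three summaries of $R_n$ are of order $n^{-7/6}$, $n^{-1}$ and $n^{-1/2}$. The last two orders are produced by the rare populations at which the direction of $\nabla\theta$ is within $n^{-1/2}$ of a fixed rational direction.

\section{Using the expansions for the disparate impact}\label{s:use}

For $\theta=DI$, the level surface is $p_0=t\,p_1\pi_0/(1-\pi_0)$. Hence
\[
\omega=\Big(\frac{tp_1}{\pi_1^2},\frac{t\pi_0}{\pi_1}\Big),\qquad \det Q=-\frac{t^2}{\pi_1^4},\qquad h(s,t,0)=-\frac{s_1s_2}{t+s_2}.
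\]
So (C) holds with $\varsigma=0$, and $\Cl(x)=\sum_j j^{-2}\sin(2\pi jx)$ is Clausen's function. Furthermore $\lambda=s_1s_2/(t+s_2)^2$, and
\[
\partial_1\partial_2\lambda=\frac{t-s_2}{(t+s_2)^3},\qquad \partial_2^2\lambda=\frac{2s_1(s_2-2t)}{(t+s_2)^4}
\]
never vanish together. So (V) holds. The scale \eqref{beta} becomes
\[
\beta(p)=\frac{\varphi(z)}{2\pi^2}\Big[p_0p_1\pi_0\pi_1\Big(\frac1{p_0}-\frac1{\pi_0}+\frac1{p_1}-\frac1{\pi_1}\Big)\Big]^{-1/3}\Pi^{-1/6},
\]
where $\Pi$ is the product of the four cell probabilities.

\begin{cor}\label{cor}
Consider the disparate impact, estimated from $n$ independent individuals, and let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] For almost every $p$, the two-sided interval of \cite{BBGL} has coverage $1-\alpha+2c_2(p)/n+o(1/n)$, where $c_2$ is the coefficient of the Wald limit with $z=\Phi^{-1}(1-\alpha/2)$. The remainder is $O(n^{-7/6})$ in $L^1(\mathcal B)$.
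\item[(b)] There is a smooth limit with $C_n=1-\alpha+R_n$. Its coverage error is $o(1/n)$ almost everywhere, and obeys Theorems~\ref{th:law} and~\ref{th:Lq}.
\item[(c)] No smooth limit improves on the order $n^{-7/6}$. If $p$ has a density, then
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\ \p\big(|C_n(p)-(1-\alpha)|\le\delta n^{-7/6}\big)=0 .
\]
\item[(d)] For almost every $p$, the one-sided bootstrap-$t$ limit has coverage $1-\alpha+O(1/n)$.
\end{enumerate}
\end{cor}

The estimators of conditional accuracy and conditional use accuracy in \cite{BBGL} are ratios of the same form, computed on a subsample such as $\{i:Y_i=1\}$. Given its size $n'$, this subsample is a multinomial $2\times2$ table, and the delta-method interval is the interval in (a) for that table. Averaging over the binomial law of $n'$ shows that (a) holds for these indexes too, with $n$ replaced by $\mathbb En'$.

The sampling design matters. If the auditor fixes both group sizes, then $d=2$, and by Proposition~\ref{pr:two} the one-sided expansion through order $1/n$ fails on a set of positive measure. The level sets of $DI$ are then straight lines, so Theorem~\ref{th:law} does not apply. It does apply to the odds ratio $t$ of two binomial samples. For equal sizes one finds $Q=-2(t-1)t^{-1/2}\omega^{3/2}$, so (C) and (V) hold for $t\ne1$. The typical effect of discreteness is then $n^{-7/8}$, which exceeds the second Edgeworth term.

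\section{Conclusions}

For almost every population, the second-order theory of confidence limits applies to the disparate impact as if the data were continuous. Smooth corrections can reduce the typical one-sided coverage error to order $n^{-7/6}$, and no further. This order is established in distribution and in mean over the population. For a fixed population we prove only the weaker bound $O(n^{-1-\delta_0})$. For two-sided intervals and for $d\ge4$ we give upper bounds only.

\section{Appendix}

We write $e(x)=e^{2\pi ix}$ and $\langle x\rangle=1+|x|$. The exponent $N$ is arbitrarily large, and constants $C$ may depend on it. A quantity is \emph{negligible} if it is $O(n^{-N})$ for every $N$. Put
\[
r=d-1,\qquad K=n^{r/(2d)},\qquad\text{so that}\quad \ep^r=K^{-d},\quad n^{-\kappa_d}=\ep K^{-\nu}.
\]
To $k=(l,m)\in\Z^r\times\Z$ we associate the point $(u,\xi)=(m/K,\,K^{1/r}(l-m\omega))$. These points form a lattice $L_n(\omega)$ of covolume one, and
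\begin{equation}\label{coord}
l/m=\omega+\ep\,\xi/u .
\end{equation}

We use four known results.
\begin{itemize}
\item \emph{Vaaler's approximation} \cite{Vaa}. Let $\psi_1(x)=x-\lfloor x\rfloor-\frac12$. There is a continuous function $J$ decreasing from $1$ to $0$ on $[0,1]$ such that, for every integer $H\ge1$,
\[
\Big|\psi_1(x)+\sum_{1\le m<H}J\Big(\frac mH\Big)\frac{\sin 2\pi mx}{\pi m}\Big|\le\frac1{2H}\sum_{|m|<H}\Big(1-\frac{|m|}H\Big)e(mx).
\]
\item \emph{Van der Corput's bound} \cite[Theorem 5.13]{Tit}. If $f$ is real and smooth with $|f^{(4)}|\asymp\Lambda$ on an interval of length at most $V\ge1$, then the sum of $e(f(j))$ over its integers is $O(V\Lambda^{1/14}+V^{3/4}\Lambda^{-1/14})$.
\item \emph{Siegel's formula} \cite{Sie}. For measurable $f\ge0$, $\mathbb E\sum_{v\in L\setminus\{0\}}f(v)=\int f$.
\item \emph{Equidistribution of expanding horospheres} \cite[Section 5]{MS}. If $\omega$ has a density, then $(\omega,L_n(\omega))$ converges in law to $(\omega,L)$, with $L$ independent of $\omega$.
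\end{itemize}

The three theorems are local, so we work near a point $p^\circ$ satisfying (C). By the Morse lemma with parameters, there is a ball $\mathcal V$ centred at $\omega(p^\circ)$ such that, for $s\in\mathcal V$,
\[
\gamma(\Xi(v),t,\ep)-s\cdot\Xi(v)=h(s,t,\ep)+\tfrac12E(v).
\]
Here $E(v)=\sum\pm v_i^2$ has signature $\varsigma$. The diffeomorphism $\Xi$ depends smoothly on $(s,t,\ep)$, satisfies $\Xi(0)=x_s$, and its image contains a fixed neighbourhood of $(p^\circ)'$. We take $\chi=1$ near $p^\circ$, with support so small that its projection lies in this neighbourhood and is mapped by $\nabla\gamma$ into the concentric half of $\mathcal V$.

The parameter $p$ ranges over a small box around $p^\circ$ in the coordinates $(\omega,t)$. Norms $\|\cdot\|_q$ refer to Lebesgue measure on this box. Pointwise estimates hold on a slightly larger one.

\subsection*{Reduction to exponential sums}

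With $\gamma=\gamma(x',\theta(p),\ep)$, define functions of $x'$ by
\[
F_0=\ep^{-1}\int_{-\infty}^{\gamma}F(x',x_d;p)\,dx_d,\qquad F_1=F(x',\gamma;p),\qquad F_2=\ep\,\partial_dF(x',\gamma;p).
\]
Since $D\ge c|x-p|^2$ and $|\nabla_{x,p}D|\le C|x-p|$, we have for every multi-index $a$
\begin{equation}\label{symbol}
|\partial^a_{x,p}F|\le C\ep^{-|a|}\Big\langle\frac{x-p}\ep\Big\rangle^{-N},\qquad
|\partial^a_{x',p}F_j|\le C\ep^{-|a|}\Big\langle\frac{x'-p'}\ep\Big\rangle^{-N}.
\end{equation}
For $j=1,2$, set
\[
W^j_m=\ep^r\sum_{y\in\Z^r}F_j(y/n)\,e\big(mn\gamma(y/n,t,\ep)\big).
\]

\begin{lem}\label{l:red}
We have $|R_n|\le C\ep$. For every integer $1\le H\le n$,
\begin{align*}
\frac{R_n}\ep={}&\sum_{1\le m<H}\frac{J(m/H)}{\pi m}\operatorname{Im}W_m^1\\
&+O\Big(\frac1H+\Big|\sum_{1\le m<H}\frac{1-m/H}{H}W^1_m\Big|+\ep\Big|\sum_{1\le m<H}\frac{W^2_m}{m^2}\Big|\Big).
\end{align*}
\end{lem}

\begin{proof}
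Inserting $\chi$ in \eqref{stirling} changes $C_n$ by a negligible amount. Let $\psi_2(x)=\sum_{m\ge1}\cos(2\pi mx)/(2\pi^2m^2)$. For a smooth, compactly supported $f$, the Euler--Maclaurin formula reads
\[
\sum_{j\le b}f(j)=\int_{-\infty}^bf-f(b)\psi_1(b)+f'(b)\psi_2(b)+O\Big(\int|f'''|\Big).
\]
Apply it to the last count and sum over the others. By \eqref{symbol},
\[
C_n=\ep^r\sum_{y\in\Z^r}\big[F_0-\ep F_1\psi_1(n\gamma)+\ep^2F_2\psi_2(n\gamma)\big](y/n)+O(\ep^3).
\]
By Poisson summation and \eqref{symbol}, the term in $F_0$ equals the integral \eqref{laplace} up to a negligible error. Since $\ep^r\sum_y|F_j(y/n)|\le C$, we get $|R_n|\le C\ep$. Finally, apply Vaaler's inequality to $\psi_1$, using $F_1\ge0$, and truncate the series of $\psi_2$ at a cost $O(1/H)$.
\end{proof}

For $k=(l,m)$ with $m\ge1$ and $l/m\in\mathcal V$, put
\[
\vartheta_k=nm\,h(l/m,t,\ep),\qquad \rho_k=\big\langle(l/m-\omega)/\ep\big\rangle^{-N}.
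\]
Note that $\vartheta_{jk}=j\vartheta_k$ for integers $j\ge1$.

\begin{lem}\label{l:sp}
For $j=1,2$, up to a negligible error uniform in $m\ge1$,
\[
W^j_m=e(\varsigma/8)\,m^{-r/2}\sum_{l:\ l/m\in\mathcal V}a_k(p)\,e(\vartheta_k),
\]
where $|\partial_p^aa_k|\le C\ep^{-|a|}\rho_k$ and $a_k=\mathcal A(l/m)+O(\rho_k/m)$. The function
\[
\mathcal A(s)=F_j(x_s)\,|\det\nabla^2\gamma(x_s,t,\ep)|^{-1/2}
\]
satisfies $|\mathcal A|+\ep|\nabla\mathcal A|\le C$. For $j=1$, uniformly in $p$ and for bounded $y$,
\begin{equation}\label{gauss}
\mathcal A(\omega+\ep y)\longrightarrow \Gamma_p(y)=\frac{\varphi(z)\,e^{-|B(y-y_0)|^2/2}}{(2\pi)^{r/2}(|\det Q|\det\Sigma)^{1/2}},
\end{equation}
where $y_0$ and $B$ depend on $p$, and $\det B=\tilde\sigma/(|\det Q|\sqrt{\det\Sigma})$.
\end{lem}

\begin{proof}
By Poisson summation,
\[
W^j_m=\sum_{l\in\Z^r}\ep^{-r}\int F_j(x')\,e\big(nm(\gamma-s\cdot x')\big)\,dx',\qquad s=l/m .
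\]
If $s\notin\mathcal V$, each integration by parts gains a factor $C/(nm\ep\langle s\rangle)$. The sum of these terms is negligible.

If $s\in\mathcal V$, substitute $x'=\Xi(\ep v)$ and put $b(v)=F_j(\Xi(\ep v))|\det\Xi'(\ep v)|$. By Fresnel's formula, the term equals
\[
e(\vartheta_k)\int b(v)\,e\Big(\frac{mE(v)}2\Big)dv=\frac{e(\vartheta_k+\varsigma/8)}{m^{r/2}}\int\hat b(\zeta)\,e\Big(-\frac{E(\zeta)}{2m}\Big)d\zeta .
\]
Let $a_k$ be the last integral and let $v_0=\Xi^{-1}(p')/\ep$. By (C), $\langle v_0\rangle\asymp\langle(s-\omega)/\ep\rangle$. By \eqref{symbol}, each $(\ep\partial_p)^ab$ is the translate by $v_0$ of a function lying in a bounded subset of the Schwartz space. Integration by parts in $\zeta$ then gives the bound on $\partial_p^aa_k$. The same argument with the multiplier $e(-E/2m)-1$ gives $a_k=b(0)+O(\rho_k/m)$, and $b(0)=\mathcal A(s)$. The bounds on $\mathcal A$ follow from \eqref{symbol}.

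For $s=\omega+\ep y$ we have $(x_s-p')/\ep\to w=Q^{-1}(y-\partial_\ep\nabla\gamma)$ and $(\gamma(x_s,t,\ep)-p_d)/\ep\to\omega\cdot w+z\tilde\sigma$. So $F_1(x_s)$ tends to the $N(0,\Sigma)$ density at $(w,\omega\cdot w+z\tilde\sigma)$. Under this law, $w_d-\omega\cdot w$ has variance $\tilde\sigma^2$. Given this variable, the covariance of $w$ has determinant $\det\Sigma/\tilde\sigma^2$. Factoring the density accordingly gives \eqref{gauss}.
\end{proof}

We cut the three sums of Lemma~\ref{l:red} into dyadic \emph{blocks}
\[
\mathcal S_M=\sum_{M\le m<2M}b_mW^j_m,\qquad |b_m|\le1/m,
\]
with coefficients $b_m$ that do not depend on $p$. In those three sums the $b_m$ are also nonnegative and nonincreasing.

\subsection*{Proof of Theorem~\ref{th:ae}}

By the Borel--Cantelli lemma, almost every $\omega$ has the following property. For every $\eta>0$ there is $c>0$ such that $|l-m\omega|\ge c|m|^{-1/r-\eta}$ whenever $m\ne0$. Fix $p$ with such an $\omega$.

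A point of $L_n(\omega)$ with $1\le|m|\le n$ satisfies $|u|^{1/r}|\xi|\ge cn^{-\eta}$. A nonzero point with $m=0$ has $|\xi|\ge K^{1/r}$. Hence every nonzero point of bounded length has $|u|\ge n^{-O(\eta)}$. In particular the lattice is $n^{-O(\eta)}$-separated, and for every $V>0$,
\begin{equation}\label{count}
\#\{v\in L_n(\omega):0<|v|\le V\}\le n^{O(\eta)}V^d .
\end{equation}

Apply Lemma~\ref{l:sp} at $p^*$. As $|\omega(p^*)-\omega|\le C\ep\log n$, the terms with $|l/m-\omega|>n^\eta\ep$ are negligible. By \eqref{coord}, the other terms of a block correspond to the lattice points in the convex set
\[
\mathcal D=\{V\le u<2V,\ |\xi|\le n^\eta u\},\qquad V=M/K.
\]
Each term is $O(M^{-\nu})$, so
\begin{equation}\label{trivial}
|\mathcal S_M|\le n^{O(\eta)}M^{-\nu}V^d=n^{O(\eta)}M^{r/2}\ep^r .
\end{equation}
Taking $H=\lceil n^{r/(d+1)}\rceil$ in Lemma~\ref{l:red} proves the first bound. For $d\ge4$ it implies the second.

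Let now $d=3$, so that $K=n^{1/3}$. Fix a small absolute $\tau>0$, take $\eta$ much smaller than $\tau$, and set $H=\lceil n^{1/2+\tau/4}\rceil$. It suffices to prove that every block satisfies
\begin{equation}\label{goal}
|\mathcal S_M|\le n^{-1/2-\tau/4+O(\eta)} .
\end{equation}
For $M\le n^{1/2-\tau/4}$ this follows from \eqref{trivial}. For the other blocks $V=n^{1/6+O(\tau)}$, and we need cancellation. We may replace $a_k$ by $\mathcal A(l/m)$, at a cost $1/M$ times the bound \eqref{trivial}.

By Minkowski's theorem there is a lattice vector $v_1=(u_1,\xi_1)$ with $|v_1|\le C$ and $u_1\ge n^{-O(\eta)}$. Put $y_1=\xi_1/u_1$ and $\omega_1=\omega+\ep y_1$. Split the lattice into lines $v+\Z v_1$. A line meeting $\mathcal D$ has at least $V$ points within distance $CV$ of $\mathcal D$. By \eqref{count}, there are at most $n^{O(\eta)}V^2$ such lines.

On each of them $\zeta=\xi-uy_1$ is constant, $|\zeta|\le n^{O(\eta)}V$, and the phase is $\vartheta=nKu\,h(\omega_1+\ep\zeta/u,t,\ep)$. Let $\mathfrak h$ be the quadratic form $\nabla^2_sh(\omega_1,t,\ep)$, which is uniformly nondegenerate. Taylor's formula gives
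\[
\partial_u^4\vartheta=12K\,\mathfrak h(\zeta)\,u^{-5}+O(K\ep|\zeta|^3u^{-6}).
\]

Call a line \emph{good} if $|\mathfrak h(\zeta)|\ge n^{-\tau}V^2$. On the part of a good line in $\mathcal D$, the first term dominates. So the fourth derivative of $\vartheta$ with respect to the step number is constant up to a bounded factor, and has size $u_1^4KV^{-3}n^{O(\tau)}=n^{-1/6+O(\tau)}$. By van der Corput's bound, all partial sums of $e(\vartheta)$ along it are at most $Vn^{-1/84+O(\tau)}$.

Along the line, $\xi/u$ moves monotonically on a segment of length at most $2n^\eta$. Hence the amplitude $b_mm^{-1}\mathcal A(l/m)$ has supremum and total variation $O(n^\eta M^{-2})$. By partial summation, the good lines contribute at most $M^{-2}V^3n^{-1/84+O(\tau)}$.

The unit balls centred at the remaining points of $\mathcal D$ lie in the set
\[
\{0<u\le3V,\ |\zeta|\le n^{O(\eta)}V,\ |\mathfrak h(\zeta)|\le2n^{-\tau}V^2\}.
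\]
Integrating first along an eigenvector of $\mathfrak h$ bounds its volume by $V^3n^{-\tau/2+O(\eta)}$. By separation, the number of these points obeys the same bound.

For $\tau$ small enough we conclude that $|\mathcal S_M|\le M^{-2}V^3n^{-\tau/2+O(\eta)}$. Since $M^{-2}V^3=M/n$ and $M<H$, this is \eqref{goal}. All constants depend on $G$ only through bounds on its derivatives, which gives the stated uniformity. \qed

\subsection*{Proof of Proposition~\ref{pr:two}}

Use the coordinates $(p',t)$, fix $p'$, and let $t$ vary in a small interval $I$. Each table $x$ produces an upward jump of $R_n$ at $t=G(x,\ep)$. Between jumps, the Cauchy--Schwarz inequality applied to the score gives $|\partial_tR_n|\le C\sqrt n$.

Consider the tables near the chart with $|x'-p'|\le\ep$ whose jump lies in the middle third of $I$. There are at least $cn^{3/2}$ of them. By \eqref{stirling}, each jump is at least $c_0/n$.

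Let $\mathcal G=\{t\in I:|R_n|<c_0/(4n)\}$. We may assume that $\mathcal G$ meets both outer thirds of $I$. If two points $t_1<t_2$ of $\mathcal G$ enclose $j\ge1$ of these jumps, then
\[
\frac{jc_0}n\le \frac{c_0}{2n}+C\sqrt n\,(t_2-t_1),
\]
so $t_2-t_1\ge c'jn^{-3/2}$. Thus each maximal group of $j$ jumps not separated by $\mathcal G$ lies in the closure of its own gap of $\mathcal G$, of length at least $c'jn^{-3/2}$. Summing over the groups gives $|I\setminus\mathcal G|\ge cc'$. Now integrate over $p'$. \qed

\subsection*{Average size of the blocks}

\begin{lem}\label{l:block}
For $1\le M\le n^{1-1/(2d)}$,
\[
\|\mathcal S_M\|_1\le CM^{r/2}\ep^r,\qquad \|\mathcal S_M\|_2^2\le C\,\frac{\ep^r}M\,(1+M\ep)^r .
\]
Under (V), the constant in the second bound can be replaced by $o(1)$, uniformly over $M\ge n^{3/5}$.
\end{lem}

\begin{proof}
Sums below run over the $O(M^d)$ vectors $k$ of the block. We have $\int\sum_k\rho_k\,d\omega\le CM^d\ep^r$, and the term $k$ is $O(M^{-\nu}\rho_k)$. This gives the first bound.

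For the second, let $\eta=1/(8d)$, so that $M\le n^{1-4\eta}$. Fix $\omega$ and discard the negligible terms with $|l/m-\omega|>n^\eta\ep$. For the others, Taylor's formula gives
\[
n^{-1}\partial_t\vartheta_k=\ell_t(k)+O(n^{-2\eta}),\qquad \ell_t(k)=m\lambda(\omega,t,\ep)+\nabla_s\lambda(\omega,t,\ep)\cdot(l-m\omega),
\]
and the $t$-derivatives of the error obey the same bound. Since $\lambda\ge c>0$, the linear map $k\mapsto(l-m\omega,\ell_t(k))$ has a bounded inverse.

Average $|\mathcal S_M|^2$ over $t$ against a smooth nonnegative bump of width $\ep$ centred at $t_0$, and expand the square. For a pair $k,\tilde k$, let $\delta=|\ell_{t_0}(k-\tilde k)|$. Then $|k-\tilde k|\le C(\delta+Mn^\eta\ep)$, so
\[
\ep|k-\tilde k|\le C(\ep\delta+n^{-3\eta}).
\]
Suppose $\delta\ge n^{-\eta}$. In the variable $(t-t_0)/\ep$, the phase $\vartheta_k-\vartheta_{\tilde k}$ then has first derivative $\pm\sqrt n\,\delta(1+o(1))$ and higher derivatives $o(\sqrt n\,\delta)$. The amplitudes have bounded derivatives in this variable. Repeated integration by parts shows that the pair is negligible. Integrating over $t_0$ and $\omega$, we get, up to a negligible term,
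\begin{equation}\label{pairs}
\|\mathcal S_M\|_2^2\le CM^{-2\nu}\iint\Big(\sum_k\rho_k\Big)\,\mathcal N(n^{-\eta})\,d\omega\,dt_0,
\end{equation}
where
\[
\mathcal N(\delta)=\sup_{a\in\R}\ \sum_{k\in\Z^d:\ |\ell_{t_0}(k)-a|\le\delta}\Big\langle\frac{l-m\omega}{M\ep}\Big\rangle^{-N}.
\]
A unit cube in the coordinates $(l-m\omega,\ell_{t_0}(k))$ contains $O(1)$ integer points. Hence $\mathcal N(2)\le C(1+M\ep)^r$, and the second bound follows.

Assume (V). At $\ep=0$, the linear form $\ell_{t_0}$ has coefficient vector $\mathbf v=(\nabla_s\lambda,\lambda-\omega\cdot\nabla_s\lambda)$. We have $\mathbf v\cdot(\omega,1)=\lambda>0$. The vectors $\partial_{\omega_i}\mathbf v$ are orthogonal to $(\omega,1)$, and by (V) they are not all zero. So the direction of $\mathbf v$ has nonzero differential, and takes any given value on a null set. Therefore, for almost every $(\omega,t_0)$, the vector $\mathbf v$ is not proportional to a rational vector, and $\mathbf v\cdot\Z^d$ is dense in $\R$.

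At such a point, given an integer $T$, choose $k_*\in\Z^d$ with $0<\mathbf v\cdot k_*<1/T$. Translate the slab $\{|\ell_{t_0}-a|\le n^{-\eta}\}$ by $0,k_*,\dots,(T-1)k_*$. For large $n$, these translates are disjoint and lie in $\{|\ell_{t_0}-a|\le2\}$. Since $M\ep\ge n^{1/10}$, they change the weights by a factor tending to one. Thus $\mathcal N(n^{-\eta})\le2\mathcal N(2)/T$ for large $n$.

It follows that $\sup_{M\ge n^{3/5}}\mathcal N(n^{-\eta})/(M\ep)^r$ is bounded and tends to zero almost everywhere. For $M\ep\ge1$, the bound $\sum_k\rho_k\le CM^d\ep^r$ holds pointwise. Dominated convergence in \eqref{pairs} concludes the proof.
\end{proof}

Let $d\in\{2,3\}$, let $T\ge1$ be fixed, and take $H=\lceil TK^2\rceil$. Then $1/H\le T^{-1}K^{-\nu}$, and
\begin{equation}\label{tail}
\sum_{TK/2<M<H}\|\mathcal S_M\|_2\le \big(CT^{-1/2}+o(1)\big)K^{-\nu},
\end{equation}
where the sum is over powers of two. Indeed, Lemma~\ref{l:block} gives
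\[
\|\mathcal S_M\|_2\le CK^{-d/2}M^{-1/2}+CK^{-d}M^{(r-1)/2}.
\]
The first terms add up to $CT^{-1/2}K^{-\nu}$. For $d=2$, the second terms add up to $O(K^{-2}\log n)=o(K^{-3/2})$. For $d=3$, those with $M<n^{3/5}$ add up to $O(n^{-7/10})=o(K^{-2})$. The remaining blocks contribute $o(1)\,T^{1/2}K^{-2}$, by the last assertion of the lemma.

\subsection*{Proof of Theorem~\ref{th:law}}

\emph{Step 1: the limit variable.} Expanding $\Cl$ turns \eqref{Z} into a sum over all vectors $jv\in L$ with $u>0$. By Siegel's formula, the terms with $u\le1$ are absolutely summable in $L^1$, because $\int_0^1u^{r-\nu}du<\infty$. The other terms are orthogonal given $L$, and $\int_1^\infty u^{r-2\nu}du<\infty$. So the series converges in $L^1$ along any exhaustion of $\{u>0\}$, always to the same limit.

Given $L$ and all phases but one, $\mathcal Z$ is a nonconstant affine function of $\Cl(U_v)$. The function $\Cl$ is nonconstant and real analytic on $(0,1)$, being a linear combination of polylogarithms. Hence $\mathcal Z$ has no atom.

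\medskip
\emph{Step 2: truncation.} Any density can be approximated in total variation by mixtures of uniform laws on small boxes. We may therefore take $(\omega,t)$ uniform on our box. Let $\mathcal D_T=\{1/T\le u\le T,\ |\xi|\le Tu\}$ and
\[
Z_{n,T}=\frac1\pi\sum_{(u,\xi)\in L_n(\omega)\cap\mathcal D_T}u^{-\nu}\,\Gamma_p(\xi/u)\,\sin(2\pi\vartheta_k+\pi\varsigma/4).
\]
We claim that
\begin{equation}\label{trunc}
\limsup_n\|n^{\kappa_d}R_n-Z_{n,T}\|_1\le CT^{-1/2}.
\end{equation}
Multiply the formula of Lemma~\ref{l:red} by $K^\nu$, with $H=\lceil TK^2\rceil$. The error $K^\nu/H$ is at most $1/T$. The terms with $m>TK$ in the three sums are controlled by \eqref{tail}.

For $m\le TK$ we use the $L^1$ bound of Lemma~\ref{l:block}. The second and third sums are $o(1)$, since their coefficients carry an additional factor $O(1/K)$ or $\ep$. In the first sum, the terms with $m<K/T$ contribute $O(T^{-r/2})$. Those with $|l/m-\omega|>T\ep$ contribute $O(T^{r/2}T^{r-N})$.

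The remaining terms are indexed by $L_n(\omega)\cap\mathcal D_T$, and their mean number is bounded. By Lemma~\ref{l:sp} and $J(0)=1$, each differs from the corresponding term of $Z_{n,T}$ by $o(1)$, uniformly. This proves \eqref{trunc}.

\medskip
\emph{Step 3: generic lattices.} By Siegel's formula, almost surely $L$ has no point on $\partial\mathcal D_T$ and no nonzero point with $u=0$. Let $\mathfrak q_t$ be the quadratic form $\nabla_s^2\lambda(\omega,t,0)$, which is nonzero by (V). We claim that almost every $(\omega,L)$ also has the following property. For every finite family of pairwise nonparallel vectors $v_j=(u_j,\xi_j)\in L\setminus\{0\}$ and all integers $i_j$, not all zero,
\begin{equation}\label{generic}
\sum_ji_j\frac{\mathfrak q_t(\xi_j)}{u_j}\ne0\quad\text{for almost every }t .
\end{equation}

To see this, fix $(\omega,t)$ and write $L=A\Z^d$ and $v_j=A\mathbf n_j$. Let $a$ be the first row of $A$ and $A'$ the other rows. The sum equals $\sum_ji_j\mathfrak q_t(A'\mathbf n_j)/(a\cdot\mathbf n_j)$. Say $i_1\ne0$, and choose $A'$ with $\mathfrak q_t(A'\mathbf n_1)\ne0$. As a function of $a$, the sum then has a pole along $a\cdot\mathbf n_1=0$ which no other term cancels. It is thus a nonzero homogeneous rational function of $A$, and vanishes only on a null subset of $SL_d(\R)$. There are countably many families $(\mathbf n_j,i_j)$, so Fubini's theorem gives the claim.

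\medskip
\emph{Step 4: independence of the phases.} By the equidistribution theorem and Skorokhod's representation, it suffices to treat a deterministic sequence $\omega_n\to\omega$ with $L_n(\omega_n)=A_nL$ and $A_n\to\mathrm{Id}$, where $(\omega,L)$ is as in Step 3. Only $t$ remains random.

Let $v_1,v_2,\dots$ be the finitely many primitive vectors of $L$ that have a positive multiple in $\mathcal D_T$. They are pairwise nonparallel. Let $k_j$ be the integer vector corresponding to $A_nv_j=(u_{j,n},\xi_{j,n})$. For integers $i_j$, not all zero, consider
\[
\Theta_n(t)=\sum_ji_j\vartheta_{k_j}=nK\sum_ji_ju_{j,n}\,h\Big(\omega_n+\ep\frac{\xi_{j,n}}{u_{j,n}},t,\ep\Big).
\]

If $\sum_ji_jv_j\ne0$, then $\sum_ji_ju_j\ne0$, and $\Theta_n/(nK)$ converges in $C^2$ to $(\sum_ji_ju_j)h(\omega,t,0)$. The derivative of this limit does not vanish.

If $\sum_ji_jv_j=0$, expand $h$ around $\omega_n$. The terms of order zero and one are linear in $A_nv_j$, so they cancel exactly. Since $n\ep^2=1$,
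\[
\frac{\Theta_n}K\longrightarrow\frac12\sum_ji_j\frac{\xi_j^T\,\nabla_s^2h(\omega,t,0)\,\xi_j}{u_j}\quad\text{in }C^2 .
\]
By \eqref{generic}, the derivative of this limit is nonzero on an open set of full measure.

In both cases, integration by parts away from the zeros of the derivative gives $\int_Ie(\Theta_n(t))\,dt\to0$ for every subinterval $I$. By Weyl's criterion, the phases $\vartheta_{k_j}$ modulo one converge in law to independent uniform variables, independent of $t$.

\medskip
\emph{Step 5: conclusion.} Since $\vartheta_{jk}=j\vartheta_k$, Step 4 identifies the limit law of $(p,Z_{n,T})$. Let $T\to\infty$ and use \eqref{trunc}, together with the argument of Step 1. Then $n^{\kappa_d}R_n$ converges, jointly with $p$, to
\[
\frac1\pi\sum_{v\ \text{primitive},\ u>0}u^{-\nu}\,\Gamma_p(\xi/u)\Cl(U_v).
\]
Let $\mu=(\det B)^{-1/d}$. The map $(u,\xi)\mapsto\mu\,(u,B(\xi-uy_0))$ belongs to $SL_d(\R)$, so it preserves the law of $L$. By \eqref{gauss}, given $p$, the limit has the law of
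\[
\frac{\varphi(z)\,\mu^{\nu}}{\pi(2\pi)^{r/2}(|\det Q|\det\Sigma)^{1/2}}\ \mathcal Z=\beta(p)\mathcal Z .
\]
\qed

\subsection*{Proof of Theorem~\ref{th:Lq}}

\emph{Upper bounds.} Let $1\le q\le2$ and $H=\lceil K^2\rceil$. By \eqref{tail}, the blocks with $M>K$ and the error $1/H$ contribute $O(K^{-\nu})$ to $\|R_n/\ep\|_q$. For $M\le K$ we have $M\ep\le1$, so H\"older's inequality and Lemma~\ref{l:block} give
\[
\|\mathcal S_M\|_q^q\le\|\mathcal S_M\|_1^{2-q}\,\|\mathcal S_M\|_2^{2q-2}\le CK^{-d}M^{d-q\nu}.
\]
Summing over dyadic $M$ gives $\|R_n\|_q\le C\ep K^{-\nu}$ if $q<d/\nu$, and $\|R_n\|_q\le C\ep^{1+r/q}$ if $q>d/\nu$. For $q>2$, interpolate between $q=2$ and the bound $|R_n|\le C\ep$.

\medskip
\emph{Lower bounds.} Theorem~\ref{th:law} and Fatou's lemma give $\|R_n\|_q\ge cn^{-\kappa_d}$.

For the other bound, fix a primitive vector $k_0=(l_0,m_0)$ such that $\omega_0=l_0/m_0$ is interior to the range of $\omega$. Restrict to $|\omega-\omega_0|\le\ep$. For fixed $H$, only the multiples of $k_0$ contribute to Lemma~\ref{l:sp} as $n\to\infty$. Letting $H\to\infty$ slowly in Lemma~\ref{l:red}, we get
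\[
\frac{R_n}\ep=\frac1{\pi m_0^{\nu}}\Big(\mathcal A(\omega_0)\Cl(\vartheta_{k_0})+O(1/m_0)\Big)+o(1).
\]
By \eqref{gauss}, $\mathcal A(\omega_0)\ge c$ with $c$ independent of $m_0$. Since $\partial_t\vartheta_{k_0}\asymp nm_0$, we have $|\Cl(\vartheta_{k_0})|\ge\frac12\max|\Cl|$ for a fixed proportion of the values of $t$. Choose $m_0$ large enough. Then $|R_n|\ge c'\ep$ on a set of measure at least $c'\ep^r$, so $\|R_n\|_q\ge c''\ep^{1+r/q}$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

(a) Write $c_j(p,z)$ for the coefficients of the Wald limit. The substitution $(w,\ep)\mapsto(-w,-\ep)$ in the expansion \eqref{laplace} shows that $c_1$ is even and $c_2$ is odd in $z$. The two-sided coverage is the difference of the one-sided coverages at $z$ and $-z$, the latter with a strict inequality. A strict inequality only replaces $\psi_1$ by its left-continuous version, which satisfies Vaaler's inequality too. Apply Theorems~\ref{th:ae} and~\ref{th:Lq}.

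(b) For $j\ge1$, adding $\ep^{j+1}a(x)$ to $G$ changes $c_j$ by $-\varphi(z)a(p)/\sigma(p)$ and leaves the earlier coefficients unchanged. Take $z=\Phi^{-1}(1-\alpha)$, and cancel first $c_1$ and then $c_2$.

(c) Where $(\Phi(z)-1+\alpha,c_1(p),c_2(p))\ne0$, the quantity $n^{7/6}|C_n-R_n-1+\alpha|$ tends to infinity, while $n^{7/6}R_n$ is tight. Elsewhere the coverage error equals $R_n$, and $\beta(p)\mathcal Z$ has no atom at zero.

(d) Let $z_0=\Phi^{-1}(1-\alpha)$. Outside an event of negligible probability, $|\hat p-p|\le\ep\log n$. Theorem~\ref{th:ae} with $p^*=\hat p$ then shows that the bootstrap distribution function of the studentized statistic is $\Phi(z)+\ep c_1(\hat p,z)+O(1/n)$, locally uniformly in $z$. Its $(1-\alpha)$-quantile is therefore $z_0-\ep c_1(\hat p,z_0)/\varphi(z_0)+O(1/n)$. So the bootstrap limit lies between the two smooth limits
\[
\theta(x)-z\ep\sigma(x)+\ep^2\sigma(x)\,c_1(x,z_0)/\varphi(z_0),\qquad z=z_0\pm C/n .
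\]
By the computation in (b) and the uniformity in Theorem~\ref{th:ae}, both have coverage $1-\alpha+O(1/n)$. \qed

\end{document}
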